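# Distributed Sparse Classification at the Optimal Rate for Every Communication Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse logistic regression is often trained on data split over many machines, where communication is the main cost. Surrogate likelihood methods such as proxCSL reduce this cost by correcting a local loss with a global gradient. However, the error bound known for proxCSL is vacuous once the dimension exceeds the local sample size, and the best bounds for related methods need full gradients from every machine in every round. We determine, up to constant factors, the smallest error attainable with $B$ bits of total communication. The result covers every budget, every local sample size, and unknown correlated designs. A proximal surrogate method with screened gradients attains the rate, and no interactive protocol does better. In particular, with $p\ge\log^2(ed)$ machines in dimension $d$, the full-data rate costs $\Theta(pd/\log d)$ bits, which is less than one bit per feature per machine.

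## 1 Introduction

Large classification problems are commonly handled by splitting $N=np$ samples over $p$ machines. With millions of features, sending even one gradient from each machine is expensive. It is therefore natural to ask what accuracy a given amount of communication can buy.

Lu, Curtin, Raff, Ferraro and Holt [1] introduced proxCSL for this setting. It adds a proximal term to the communication-efficient surrogate likelihood (CSL) of [2, 3, 4]. For an $s$-sparse target in dimension $d$, their main result [1, Theorem 4] bounds the $L_2$ error of one update by $O(\sqrt{s\log d/n})$ plus terms of order at least $\sqrt{sd/n}$. This says nothing when $d\ge n$, and it does not improve with $p$. Other analyses reach the full-data rate, but they exchange $d$ real numbers per machine per round.

In this work we find the optimal trade-off between error and communication. Put

$$k=\min\{n,\log(ep),\log(ed)\},\qquad \Lambda=\log\Big(1+\sqrt{kd/B}\Big),\qquad \psi=\frac{\Lambda^2}{k+\Lambda}.\tag{1}$$

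Suppose the features are bounded and sub-Gaussian with an unknown well-conditioned second moment matrix, and that $s\log(eN)\le d^{1-\beta}$ for a fixed $\beta>0$. We prove that the minimax squared error with $B$ bits is

$$\mathcal R(B)\asymp\min\Big\{1,\ \frac{s\log d}{N}+\frac{s\,\psi}{n}\Big\}.\tag{2}$$

For $B\ge kd$ the last term is of order $sd/(nB)$. Smaller budgets give two further regimes. The upper bound (Theorem 4) counts bits in both directions and holds even for $n=1$. The lower bound (Theorem 5) allows unlimited interaction and free messages from the main node.

Along the way we sharpen the guarantee for the original proxCSL update (Theorem 3). If $n\gtrsim s\log(ed/s)$, then $t$ updates from the local Lasso have squared error at most

$$\big(Cs\log(ed/s)/n\big)^{t+1}+Cs\log(ed/s)/N.$$

## 2 Background and Related Work

### 2.1 Sparse logistic regression

The samples $(x,y)\in\mathbb R^d\times\{0,1\}$ are i.i.d. The loss is $\ell(y,z)=\log(1+e^z)-yz$, and $\sigma(z)=1/(1+e^{-z})$. We write $\mathcal L_i$, $\mathcal L$ and $\bar{\mathcal L}$ for the unpenalized average of $\ell(y,x^\top w)$ over machine $i$, over all $N$ samples, and over the population. The target $w^*$ minimizes $\bar{\mathcal L}$. The logistic model need not be well specified.

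Let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $z$ in magnitude, and let $\|v\|_\sharp=\|v\|_2+\|v\|_1/\sqrt s$. The remaining entries of $z$ are at most $\|z\|_{(s)}/\sqrt s$ in magnitude, so

$$z^\top v\le\|z\|_{(s)}\|v\|_\sharp.\tag{3}$$

### 2.2 Distributed estimation

Machine 1 is the *main node* and the others are *workers*. The main node exchanges self-delimiting binary messages with workers of its choice. It may halt at any time and output $\hat w$. A protocol has *budget* $B\ge1$ if at most $B$ bits are sent on every run.

### 2.3 One-shot estimation and communication-efficient updates

Averaging debiased local estimates attains the full-data rate in one round when $n\gtrsim ps^2\log d$, under further conditions on the design [5, 6]. Iterated CSL updates with decreasing penalties need only $n\gtrsim s^2\log d$, with a proved contraction factor of order $s\sqrt{\log d/n}$ [3, 4, 7]. Gradient methods need no local sample size condition and take $O(\log N)$ rounds [8, 9]. All of these collect at least one $d$-dimensional vector from every machine. Proximal damping appears in [1, 2, 10].

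### 2.4 Estimation under a bit budget

The sharpest earlier results concern sparse *means*:

- Braverman et al. [11] found the Gaussian trade-off up to logarithmic factors.
- Acharya et al. [12, 13] obtained tight interactive rates for product distributions with one sample per machine.
- Amiraz, Krauthgamer and Nadler [14] showed that reporting only unusually large coordinates recovers the support of a strong enough signal with $o(d)$ bits, and that extra machines can reduce communication. They left the optimality of their trade-off open.

For sparse linear regression, Steinhardt and Duchi [15] give a lower bound and an algorithm for identity covariance, which differ polynomially in the accuracy. Sublinear communication is also possible under stronger norm bounds on the features [16] or a minimum signal strength [17]. We know of no earlier matching bounds for sparse logistic regression.

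### 2.5 Challenges for budgeted CSL-like methods

**Dense gradients.** With correlated features the population gradient is dense, so a sparse mean estimator does not apply directly. We show that an update only needs the gradient to be accurate in $\|\cdot\|_{(s)}$. This way of measuring Lasso noise is close to that of [18].

**Unknown tails.** Thresholding far in the tail is optimal only if the tail probabilities are known. We round each sample's gradient to random signs, which makes local sums exactly binomial for every design.

**Borrowed ideas.** Decreasing penalties come from [4] and rare reports from [14]. Successive elimination is used in [12], and our $\log^*$ schedule follows the idea of [19]. The lower bound follows the direct-sum and truncation strategy of [11, 20]. To match the upper bound at all budgets, we let the truncated likelihood ratio be large and track its size.

## 3 A screened proximal solver for sparse CSL

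**Proximal update.** Given an iterate $v$ and a gradient estimate $\hat g$, the main node computes

$$\tilde w\in\arg\min_w\ \theta\big[\mathcal L_1(w)-\nabla\mathcal L_1(v)^\top w\big]+\hat g^\top w+\frac\alpha2\|w-v\|_2^2+\lambda\|w\|_1.\tag{4}$$

With $\theta=1$ and $\hat g=\nabla\mathcal L(v)$, this is the proxCSL update. When the local sample is too small to supply curvature we take $\theta=0$, and (4) becomes soft thresholding.

**Compression.** To *compress $\tilde w$ at radius $r$*, first keep only its $s$ largest entries if $\theta=1$. Then round every entry toward zero to a multiple of $c_0r/\sqrt s$, where $c_0$ is a small constant.

**Signs and flags.** Suppose $\|x\|_\infty\le K$. For each sample and each coordinate $j$, a worker draws a sign with conditional mean $(\sigma(x^\top v)-y)x_j/K$. For fixed $j$ these signs are i.i.d. with mean $m_j$, where $m=\nabla\bar{\mathcal L}(v)/K$. Different coordinates may be dependent.

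Taking each sign sequence and its negation gives $2d$ *items*, with means $\pm m_j$. Fix a precision $\tau\in(0,1/2]$. An item is *heavy* if its mean is at least $\tau$, and *light* if its mean is at most $\tau/2$. A block of $h$ samples *$\kappa$-flags* an item if the item's signs sum to at least $h\tau+\sqrt{h\kappa}/12$. Let $\phi(h,\kappa)$ be the probability of this event when the mean equals $\tau$.

**Algorithm 1 (screened gradient at $v$).** The parameters are $\tau,\kappa,u$, and $a=\sqrt n\,\tau$. Every step uses fresh samples, assigned in advance. Each worker involved first receives $v$.

1. *Filter.* Each of $\lceil u/\phi(n,\kappa)\rceil$ workers reports the items that its $n$ samples $\kappa$-flag. Let $A_1$ be the union of the reports.
2. *Sieve.* Let $h=\min\{n,\lfloor\tau^{-2}\rfloor\}$ and $b_*=u+\log(2d)$. Define levels $b_1=u$ and $b_{i+1}=\min\{e^{b_i/4},b_*\}$, ending with the first level equal to $b_*$. At level $i$:
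   - Take $\lceil C_2b_i/(h\tau^2)\rceil$ blocks of $h$ samples, where $C_2$ is a large absolute constant.
   - For each block, send $A_i$ to its owner. The owner returns one bit per item, saying whether the block 1-flags it.
   - Keep in $A_{i+1}$ the items flagged by at least a fraction $\phi(h,1)(1+e^{-\sqrt h\tau/24})/2$ of the blocks.
3. *Average.* Send the coordinates of the surviving items to $\lceil2b_*/a^2\rceil$ workers, who return their sign sums. Set $\hat g_j$ to $K$ times the average sign on these coordinates, and to zero elsewhere.

The *plain* gradient estimate runs step 3 alone, on all $d$ coordinates.

**Encoding sets.** Fix $\delta\in(0,1]$ in advance and let $t=\lceil\log_2(1/\delta)\rceil$. Cut the items into intervals of length $2^t$. In each interval, write every member of a set $A$ as a 1 followed by $t$ bits, and end the interval with a 0. The total length is at most

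$$C\log(e/\delta)\,(1+\delta d+|A|).\tag{5}$$

**Algorithm 2 (budgeted updates).** The radii $r_0>\dots>r_T$ and the other parameters are set in the proof of Theorem 4.

1. Let $w^{(0)}$ be the local Lasso compressed at radius $r_0$ if $\theta=1$, and $w^{(0)}=0$ if $\theta=0$.
2. For $t=1,\dots,T$:
   - Estimate the gradient at $v=w^{(t-1)}$ using fresh workers. The estimate is screened in the last $J$ updates and plain before that.
   - Solve (4) and compress at radius $r_t$ to obtain $w^{(t)}$.
3. Return $w^{(T)}$. If the budget runs out or a minimizer does not exist, return 0.

## 4 Theoretical Results

We first analyze a single update, then the gradient estimates, and finally prove both sides of (2). We use one standard concentration result.

**Theorem 1** ([21, Theorem 5.5], combined with Talagrand's majorizing measure theorem). *Let functions $f_z$, indexed by a subset $Z$ of a Euclidean space, satisfy $\|f_z\|_{\psi_2}\le R$ and $\|f_z-f_{z'}\|_{\psi_2}\le R\|z-z'\|_2$. Let $\omega=\mathbb E\sup_{z\in Z}G^\top z$ for a standard Gaussian vector $G$. For $M$ i.i.d. samples and $u\ge1$, with probability at least $1-e^{-u}$,*

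$$\sup_z\Big|\frac1M\sum_{i=1}^Mf_z^2(X_i)-\mathbb Ef_z^2\Big|\le CR^2\Big(\sqrt{\frac{\omega^2+u}{M}}+\frac{\omega^2+u}{M}\Big).$$

**Definition 1.** Fix $K\ge2$. The class $\mathcal P$ consists of the distributions such that

1. $\|v^\top x\|_{\psi_2}\le K\|v\|_2$ for all $v$;
2. $\|x\|_\infty\le K$;
3. $\mathbb Exx^\top\succeq I/K$;
4. $w^*$ exists, $\|w^*\|_0\le s$ and $\|w^*\|_2\le K$.

The minimax error $\mathcal R(B)$ is the infimum of all $\epsilon^2$ for which some protocol of budget $B$ has $\|\hat w-w^*\|_2\le\epsilon$ with probability at least $0.9$ under every distribution in $\mathcal P$.

Conditions 1 and 2 are also assumed in [1]. Conditions 3 and 4 are population conditions that replace the restricted strong convexity and restricted Lipschitz Hessian assumptions made there. Below, $c$ and $C$ depend only on $K$ and, from Lemma 4 on, on $\beta$.

### 4.1 Error of the updates

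**Lemma 1.** *There are $\mu\in(0,1]$ and $C_0$, depending only on $K$, such that the following hold.*

*(a) If $\|w\|_2\le2K$, then $\mu I\preceq\nabla^2\bar{\mathcal L}(w)\preceq K^2I$.*

*(b) Let $F$ be the average loss over $M\ge\nu\ge s\log(ed/s)$ samples, and let $E_F(w)=\nabla F(w)-\nabla F(w^*)-\nabla\bar{\mathcal L}(w)$. For each $r>0$, with probability at least $1-e^{-\nu}$,*

$$\sup_{\|w-w^*\|_\sharp\le r}\|E_F(w)\|_{(s)}\le C_0r\sqrt{\nu/M},\qquad\|\nabla F(w^*)\|_{(s)}\le C_0\sqrt{\nu/M}.$$

*Proof.* (a) For a unit vector $v$, the quadratic form is $\mathbb E\,\sigma'(x^\top w)(v^\top x)^2\le K^2$. By Cauchy–Schwarz, for any $z>0$ it is at least

$$\sigma'(z)\Big[1/K-\big(\mathbb E(v^\top x)^4\ \mathbb P(|x^\top w|>z)\big)^{1/2}\Big].$$

The bracket exceeds $1/(2K)$ for a large enough $z=z(K)$.

(b) For $\|z\|_\sharp\le1$ let $f_z=[\sigma(x^\top(w^*+rz))-\sigma(x^\top w^*)]/r$. For $s$-sparse $v$ with $\|v\|_2\le1$ let $g_v=x^\top v$. The first supremum is $r$ times the supremum of the centered empirical mean of

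$$f_zg_v=\tfrac14\big[(f_z+g_v)^2-(f_z-g_v)^2\big].$$

Since $\sigma$ is 1-Lipschitz, both families $f_z\pm g_v$ satisfy Theorem 1 with $R=2K$. By (3), their index set has $\omega\le2\mathbb E\|G\|_{(s)}\le C\sqrt\nu$. For the second bound, replace $f_z$ by the bounded function $\sigma(x^\top w^*)-y$ and use $\nabla\bar{\mathcal L}(w^*)=0$. Apply Theorem 1 four times with $u=\nu+\log4$. ∎

**Lemma 2.** *Let $\Phi$ be convex and continuously differentiable, and let $0<20\zeta/\mu\le r\le1$. Suppose $\|\nabla\Phi(w)-\nabla\bar{\mathcal L}(w)\|_{(s)}\le\zeta$ whenever $\|w-w^*\|_\sharp\le r$. Then $\Phi+(2\zeta/\sqrt s)\|\cdot\|_1$ has a minimizer, and every minimizer satisfies $\|\tilde w-w^*\|_\sharp\le18\zeta/\mu$.*

*Proof.* Let $\|\Delta\|_\sharp\le r$. Integrating along the segment, and using (3) and Lemma 1(a),

$$\Phi(w^*+\Delta)-\Phi(w^*)\ge\tfrac\mu2\|\Delta\|_2^2-\zeta\|\Delta\|_\sharp.$$

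Sparsity of $w^*$ gives $\|w^*+\Delta\|_1-\|w^*\|_1\ge\sqrt s(\|\Delta\|_\sharp-3\|\Delta\|_2)$. The penalized objective therefore increases by at least

$$\tfrac\mu2\|\Delta\|_2^2-6\zeta\|\Delta\|_2+\zeta\|\Delta\|_\sharp\ \ge\ \zeta\big(\|\Delta\|_\sharp-18\zeta/\mu\big).$$

The increase is positive for $18\zeta/\mu<\|\Delta\|_\sharp\le r$, and by convexity it stays positive beyond $r$. ∎

Fix $\nu\ge s\log(ed/s)$ and define

$$\gamma=\frac{800(C_0+1)}{\mu}\sqrt{\frac\nu n},\qquad q=1-\frac{\mu}{2K^2},\qquad\lambda(r)=\frac{\mu r}{100\sqrt s}.$$

Let $\mathcal E(r)$ be the event of Lemma 1(b) for $F=\mathcal L_1$. The *local Lasso* is any minimizer of $\mathcal L_1+\lambda(\gamma)\|\cdot\|_1$.

**Theorem 2 (one update).** *Let $0<r'\le r$ and $\lambda=\lambda(r')$. Suppose $\xi=\hat g-\nabla\bar{\mathcal L}(v)$ satisfies $\|\xi\|_{(s)}\le\mu r'/400$.*

*(a) Let $\theta=1$, $\gamma\le1/2$ and $0\le\alpha\le\sqrt{\nu/n}$. If $\|v-w^*\|_\sharp\le r\le1$ and $r'\ge\gamma r$, then on $\mathcal E(r)$ we have $\|\tilde w-w^*\|_\sharp\le r'/10$. After compression at radius $r'$, this error is at most $r'$. On $\mathcal E(1)$, the local Lasso satisfies the same two bounds with $r'=\gamma$.*

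*(b) Let $\theta=0$ and $\alpha=K^2$. If $\|v-w^*\|_2\le r\le K$ and $r'\ge qr$, then $\tilde w$ compressed at radius $r'$ has at most $Cs$ nonzeros and $L_2$ error at most $r'$.*

*Proof.* (a) The smooth part $\Phi$ of (4) satisfies

$$\nabla\Phi(w)-\nabla\bar{\mathcal L}(w)=E_{\mathcal L_1}(w)-E_{\mathcal L_1}(v)+\alpha(w-v)+\xi.$$

For $\|w-w^*\|_\sharp\le r$, the $(s)$-norm of this vector is at most

$$2(C_0+1)r\sqrt{\nu/n}+\mu r'/400\le\mu r'/200.$$

Apply Lemma 2 with $\zeta=\mu r'/200$. For the local Lasso, take $\Phi=\mathcal L_1$ and $r=1$. The gradient discrepancy is then at most $2C_0\sqrt{\nu/n}\le\mu\gamma/200$.

Keeping the $s$ largest entries at most doubles the $L_2$ error. Rounding adds at most $r'/5$ if $c_0\le1/5$. The resulting error vector is $2s$-sparse, so its $\sharp$-norm is at most $(1+\sqrt2)\cdot2r'/5<r'$.

(b) Write $\xi=\xi'+\xi''$, where $\xi'$ holds the $s$ largest entries. Then $\|\xi''\|_\infty\le\lambda/4$. The update is the soft thresholding, at level $\lambda/\alpha$, of $w^*-\xi''/\alpha+z$, where

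$$z=v-w^*-\nabla\bar{\mathcal L}(v)/\alpha-\xi'/\alpha.$$

By Lemma 1(a),

$$\|z\|_2\le\Big(1-\frac\mu\alpha\Big)r+\frac{\mu r'}{400\alpha}\le\Big(1-\frac{\mu}{2\alpha}+\frac{\mu}{400\alpha}\Big)r'.$$

If $z$ were zero, the result would vanish off the support of $w^*$ and lie within $5\sqrt s\lambda/(4\alpha)$ of $w^*$. Soft thresholding is nonexpansive, so $\|\tilde w-w^*\|_2\le(1-\mu/(4\alpha))r'$.

A nonzero off the support requires $|z_j|\ge3\lambda/(4\alpha)$. Since $\|z\|_2\le r'$, there are at most $Cs$ of them. For small $c_0$, rounding adds at most $\mu r'/(4\alpha)$. ∎

This already improves [1, Theorem 4] for the update analyzed there, once it is started from the local Lasso and run with decreasing penalties. Boundedness of the features is not needed here.

**Theorem 3 (exact gradients).** *Let $\gamma\le1/2$, $0\le\alpha\le\sqrt{\nu/n}$ and $r_t=\gamma\max\{\gamma^t,p^{-1/2}\}$. Start from the local Lasso, and run proxCSL with penalty $\lambda(r_t)$ in update $t$. With probability at least $1-(2T+1)e^{-\nu}$,*

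$$\|w^{(t)}-w^*\|_\sharp\le\big(C\sqrt{\nu/n}\big)^{t+1}+C\sqrt{\nu/N}\qquad\text{for all }t\le T.$$

*Proof.* Intersect $\mathcal E(1)$ with the events of Lemma 1(b) for $\mathcal L_1$ and $\mathcal L$ at radii $r_0,\dots,r_{T-1}$. If $\|v-w^*\|_\sharp\le r_{t-1}$, then

$$\|\nabla\mathcal L(v)-\nabla\bar{\mathcal L}(v)\|_{(s)}\le2C_0\sqrt{\nu/N}\le\mu r_t/400.$$

Induction with Theorem 2(a) gives $\|w^{(t)}-w^*\|_\sharp\le r_t$. ∎

### 4.2 Cost of the gradients

**Lemma 3.** *For integers $1\le\kappa\le h$, we have $\phi=\phi(h,\kappa)\ge e^{-4\kappa}$. A heavy item is flagged with probability at least $\phi$. A light item is flagged with probability at most $\phi\exp(-(h\tau^2+\tau\sqrt{h\kappa})/24)$.*

*Proof.* Let the signs have mean $\tau$. Split them into $\kappa$ groups, each of size at least $h/(2\kappa)$. Let $Y$ be the centered sum of one group. Since $\tau\le1/2$, we have $\mathbb EY^2\ge3h/(8\kappa)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives

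$$\mathbb EY_+=\mathbb E|Y|/2\ge(\mathbb EY^2/12)^{1/2}.$$

By the Paley–Zygmund inequality, $Y\ge\mathbb EY_+/2\ge\sqrt{h/\kappa}/12$ with probability at least $1/48$. Hence $\phi\ge48^{-\kappa}\ge e^{-4\kappa}$.

The flag probability increases with the mean, so it remains to compare the means $\tau$ and $\tau/2$. Their log likelihood ratio is affine in the sign sum, with slope $\operatorname{artanh}\tau-\operatorname{artanh}(\tau/2)\ge\tau/2$. At the sum $h\tau$ it equals their KL divergence, which is at least $h\tau^2/8$ by Pinsker's inequality for each sign. On the flag event it is therefore at least $h\tau^2/8+\tau\sqrt{h\kappa}/24$. ∎

From now on we fix $\beta\in(0,1)$ and assume

$$s\log(eN)\le d^{1-\beta},\qquad d\ge d_0(K,\beta).\tag{6}$$

**Lemma 4.** *Suppose $v$ is described by $Cs\log(Nd)$ bits. Let $u\ge14$, $a^2\le\beta\log d$ and $1\le\kappa\le\min\{n,\frac\beta{12}\log d\}$. Put $\chi=(a^2+a\sqrt\kappa)/24$. Call $\hat g$ accurate if $\|\hat g-\nabla\bar{\mathcal L}(v)\|_{(s)}\le2K\sqrt s\,\tau$.*

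*(a) The plain estimate is accurate with probability at least $1-e^{-u}$. It uses one round, at most $Cu\log d/a^2$ workers, and at most $Cud\log(eN)\log d/a^2$ bits.*

*(b) Suppose $\|m\|_2^2\le Qs\tau^2$ for a constant $Q\ge1$. The screened estimate is accurate with probability at least $1-5Qe^{-u}$. It uses $O(\log^*d)$ rounds and at most $2ue^{4\kappa}+Cu\log d/a^2$ workers. Its expected number of bits is at most $C_Q\,u^2de^{-\chi/4}/a^2$.*

*Proof.* By Hoeffding's inequality, with probability at least $1-e^{-u}$ all $d$ sign averages available in step 3 are within $\tau$ of their means. Each sign sum takes $O(\log(en))$ bits. This proves (a). In (b), constants may depend on $Q$.

*Accuracy.* The filter loses a given heavy item with probability at most $e^{-u}$. In the sieve, Lemma 3 separates the flag probabilities of heavy and light items from the cutoff by $c\sqrt h\,\tau$. For large $C_2$, Hoeffding's inequality shows that level $i$ drops a given heavy item, or keeps a given light item, with probability at most $e^{-b_i}$.

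Since $e^{b/4}\ge2b$ for $b\ge14$, the levels at least double before the last one. A heavy item is thus lost with probability at most $4e^{-u}$. By Markov's inequality, the squared means of the lost heavy items sum to at most $s\tau^2$, except with probability $4Qe^{-u}$. On the Hoeffding event for step 3, every other coordinate of $\hat g/K-m$ is at most $\tau$ in magnitude. So $\hat g$ is accurate.

*Rounds and workers.* There are $O(\log^*d)$ levels, and $\sum_ib_i\le3b_*\le Cu\log d$. A worker holds at least $n/(2h)$ blocks, so steps 2 and 3 use at most $Cu\log d/a^2$ workers. Step 1 uses at most $2ue^{4\kappa}$.

*Bits.* At most $4Qs$ items are not light. Write $\phi=\phi(n,\kappa)$, and encode the reports of step 1 by (5) with $\delta=\phi e^{-\chi}$. Since $a^2(\kappa+\chi)\le600\chi^2$, their expected total length is at most

$$Cu(\kappa+\chi)\big(de^{-\chi}+se^{4\kappa}\big)\le\frac{Cu\chi^2}{a^2}\big(de^{-\chi}+se^{4\kappa}\big).$$

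In step 2, put $b_0=0$ and encode $A_i$ with $\delta_i=e^{-\chi-b_{i-1}}$. A light item passes the filter with probability at most $2ue^{-\chi}$. The levels use fresh samples, so $\mathbb E|A_i|\le4ud\delta_i+4Qs$. The expected cost of step 2, in both directions, is at most

$$\frac{C}{h\tau^2}\sum_ib_i(1+\chi+b_{i-1})(ud\delta_i+s)\le\frac{Cu^2(1+\chi)^2}{a^2}\big(de^{-\chi}+s\log^2d\big).$$

Here we used $b_i\le e^{b_{i-1}/4}$ for $i\ge2$, and $1/(h\tau^2)\le2(1+a^2)/a^2\le48(1+\chi)/a^2$.

In expectation at most $4Qs+1$ items survive the sieve. Step 3 and the transmission of $v$ therefore cost $Cs\log(Nd)$ expected bits per worker.

Finally, $\chi\le\frac\beta{12}\log d$ and $e^{4\kappa}\le d^{\beta/3}$. By (6), the terms containing $s$ total at most

$$\frac{Cu^2}{a^2}\,d^{\beta/3}s\log(eN)\log^4d\le\frac{Cu^2}{a^2}d^{1-\beta/2}\le\frac{Cu^2}{a^2}de^{-\chi/4}.$$

The other terms obey the same bound, because $(1+\chi)^2e^{-\chi}\le Ce^{-\chi/4}$. ∎

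### 4.3 The optimal rate

We will use the following facts about the quantities in (1):

$$\max\{\psi,\sqrt{k\psi}\}\le\Lambda\le\psi+\sqrt{k\psi},\qquad\frac d\psi e^{-3\Lambda}\le B\le\frac d\psi e^{-\Lambda}.\tag{7}$$

The first pair follows from the definition of $\psi$ and from $\sqrt{k\psi}\ge\Lambda k/(k+\Lambda)$. For the second, write $B=kd/(e^\Lambda-1)^2$. Then use $\Lambda e^{\Lambda/2}\le e^\Lambda-1\le\Lambda e^\Lambda$ and $k\le k+\Lambda\le ke^\Lambda$.

**Theorem 4 (upper bound).** *Assume (6). For every $B\ge1$, Algorithm 2 can be tuned to have budget $B$ and to satisfy*

$$\|\hat w-w^*\|_2^2\le C\min\Big\{1,\frac{s\log d}{N}+\frac{s\psi}{n}\Big\}$$

*with probability at least $0.9$ under every distribution in $\mathcal P$. The number of rounds is*

$$O\Big(\frac{\log p}{\log(2+n/(s\log d))}+\log\log(Nd)\,\log^*d\Big).$$

*Proof.* *Initialization.* Take $\nu=2s\log(ed)$. There are two cases.

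- If $\gamma\le1/2$, use the settings of Theorem 2(a), with $r_0=\gamma$ and $\bar\gamma=\gamma$.
- Otherwise use those of Theorem 2(b), with $r_0=K$ and $\bar\gamma=q$.

In both cases $\bar\gamma\le q$ and $r_0^2\le C\min\{1,s\log d/n\}$.

Let $\epsilon^2=A(s\log d/N+s\psi/n)$, where the constant $A\ge1$ is chosen last. No other constant depends on $A$. If $\epsilon\ge r_0$, return $w^{(0)}$ without communicating. Otherwise $1<r_0^2/\epsilon^2\le Cp/A$, so $p\ge A/C$.

*Schedule.* Let $J$ be the least integer with $q^{-J}\ge\log(eN)\log d$. Put $\rho_0=\epsilon$, and set $\rho_{i+1}=\rho_i/q$ for $i<J$ and $\rho_{i+1}=\rho_i/\bar\gamma$ for $i\ge J$. Let $T$ be the first index with $\rho_T\ge r_0$. Then $T\le C\log(ep)$. For $1\le t\le T$ use

$$r_t=\rho_{T-t},\qquad\lambda=\lambda(r_t),\qquad\tau_t=\frac{c_*r_t}{\sqrt s},\qquad\kappa=\Big\lceil\frac{\beta k}{16}\Big\rceil,\qquad u_t=u_*+T-t.$$

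Choose $c_*\le\mu/(800K)$ so small that $a_t^2=n\tau_t^2\le\beta\log d$ for all $t$. This is possible by the bound on $r_0$. Put $Q=4K^2/c_*^2$ and $u_*=14+\log(1000Q)$. For large $d$, these parameters meet the conditions of Lemma 4.

*Error.* Call $w^{(t)}$ *good* if it has at most $Cs$ nonzeros and error at most $r_t$, in the norm of the relevant part of Theorem 2. Since $r_t\ge\sqrt{s/N}$, a good compressed iterate is described by $Cs\log(Nd)$ bits.

Suppose $w^{(t-1)}$ is good. If update $t$ is screened, then $r_{t-1}\le2r_t$, and Lemma 1(a) gives $\|m\|_2^2\le K^2r_{t-1}^2\le Qs\tau_t^2$. The workers are fresh, so Lemma 4 applies conditionally on the past. An accurate $\hat g$ has error at most $\mu r_t/400$, as Theorem 2 requires.

The gradient failures have total probability at most $5Q\sum_te^{-u_t}\le0.01$. When $\theta=1$ we also need the events $\mathcal E(1),\mathcal E(r_0),\dots,\mathcal E(r_{T-1})$. By (6), they fail with probability at most $(T+1)e^{-\nu}\le C/d\le0.01$. So, ignoring the budget, all iterates are good with probability at least $0.98$.

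*Workers.* We have $a_t\ge a_Tq^{-(T-t)}$, $a_T^2\ge c_*^2A\log d/p$ and $e^{4\kappa}\le Cp^{1/4}$. The number of workers used is at most

$$\sum_t\big(2u_te^{4\kappa}+Cu_t\log d/a_t^2\big)\le Cp^{1/4}\log^2(ep)+Cp/A.$$

Since $p\ge A/C$, this is at most $p-1$ for large $A$.

*Bits.* Let $\chi_t$ be the value of $\chi$ in update $t$, so that $\chi_t\ge\chi_T$. By Lemma 4(b), a screened update from a good iterate has expected cost at most

$$Cu_t^2\,q^{T-t}\,de^{-\chi_T/4}/a_T^2.\tag{8}$$

A plain update has $T-t\ge J$, so $a_t^2\ge a_T^2q^{-(T-t)}\log(eN)\log d$. If such an update exists, then also $a_T^2\le q^{2J}a_t^2\le1/\log d$, which gives $\chi_T\le1$. By Lemma 4(a), plain updates obey (8) as well.

For large $A$, the bounds $a_T^2\ge c_*^2A\psi$ and $\kappa\ge\beta k/16$, together with (7), give

$$\chi_T\ge c\sqrt A\,\big(\psi+\sqrt{k\psi}\big)\ge12\Lambda.$$

Summing (8) and using (7) again, the updates from good iterates have expected total cost at most

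$$\frac{Cd}{A\psi}e^{-3\Lambda}\le\frac{B}{100}.$$

By Markov's inequality, they exceed the budget with probability at most $0.01$. With probability at least $0.97$, the output therefore has error at most $\epsilon<r_0\le K$.

*Rounds.* There are at most $J$ screened updates, each taking $O(\log^*d)$ rounds. There are at most $1+\log(r_0/\epsilon)/\log(1/\bar\gamma)$ plain updates, and $\log(1/\bar\gamma)\ge c\log(2+n/(s\log d))$. ∎

**Theorem 5 (lower bound).** *Assume (6). For every protocol in which the workers send at most $B\ge1$ bits in total, there is a well-specified logistic model in $\mathcal P$ under which*

$$\|\hat w-w^*\|_2^2\ge c\min\Big\{1,\frac{s\log d}{N}+\frac{s\psi}{n}\Big\}$$

*with probability at least $0.4$. Messages from the main node may have any length. Together with Theorem 4, this proves (2).*

*Proof.* *Hard distributions.* Let $y$ be uniform on $\{0,1\}$. Independently, let $z\in\{\pm1\}^d$ have independent coordinates with mean vector $m$, and set $x=(2y-1)z$. By Bayes' rule this is a logistic model with $w_j^*=\log\frac{1+m_j}{1-m_j}$.

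We take $m\in\{0,\tau\}^d$ with at most $s$ nonzeros and $\tau^2\le1/(9s)$. The nonzero weights then lie in $[2\tau,3\tau]$, so $\|w^*\|_2\le1$. Also $\mathbb Exx^\top\succeq\frac89I$, and $\mathbb Ee^{v^\top x}\le e^{5\|v\|_2^2/9}$ gives $\|v^\top x\|_{\psi_2}\le2\|v\|_2$. These distributions belong to $\mathcal P$.

Choose disjoint groups $G_1,\dots,G_s$ of $D=\lfloor d/s\rfloor$ coordinates. Independently for each $i$, let $V_i=0$ with probability $1/2$, and otherwise let $V_i$ be uniform on $G_i$. Set $m_j=\tau$ exactly on the selected coordinates.

*Reduction to identification.* For $j\in G_i$, let $E_j$ be the event that $j$ maximizes $\hat w$ over $G_i$, with ties broken by index. Let $P^j$ and $P^0$ be the laws given $V_i=j$ and $V_i=0$. Let $\bar P$ be the average of $P^j(E_j)$ over the $sD$ coordinates.

Suppose $\bar P\le1/20$. The expected number of correctly identified active groups is then at most $s/40$. At least $s/2$ groups are active with probability at least $1/2$. By Markov's inequality, at least $s/4$ active groups are misidentified with probability at least $0.4$. Each contributes at least $2\tau^2$ to the squared error, which is then at least $s\tau^2/2$.

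It thus suffices to prove $\bar P\le1/20$ for each of the two choices

$$\tau^2=\min\Big\{\frac1{9s},\frac{c_1\log d}N\Big\}\qquad\text{and}\qquad\tau^2=\min\Big\{\frac1{9s},\frac{c_1\psi}n\Big\},$$

where $c_1$ is a small constant.

For the first choice, Cauchy–Schwarz gives $P^j(E_j)^2\le(1+\tau^2)^NP^0(E_j)$. Hence $\bar P^2\le d^{c_1}/D\le1/400$ by (6). For the rest of the proof we take the second choice and put $a^2=n\tau^2\le c_1\psi$.

*Information per coordinate.* We may give all of the protocol's randomness to the main node. At most $B$ workers speak, and a worker's data are independent of the past until it first speaks. Relabeling the workers in order of first speaking, we may assume that there are at most $p'=\min\{p,B\}$ of them.

Let $W$ collect the protocol's randomness, the main node's data and all labels. Let $\Pi$ be the string of worker bits, padded to a fixed length. The output is a function of $(W,\Pi)$. Let $Z_{lj}\in\{\pm1\}^n$ hold coordinate $j$ of the vectors $z$ on worker $l$. For $j\in G_i$ define

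$$I_j=\sum_lI(Z_{lj};\Pi\mid W,V_{-i},V_i=0).$$

The columns $Z_{lj}$ are independent given $(W,V)$, so $\sum_{l,j}I(Z_{lj};\Pi\mid W,V)\le B$. Since $\mathbb P(V_i=0)=1/2$ and $sD\ge d/2$, the average of $I_j$ is at most $4B/d$.

*Clipping.* A column with mean $\tau$ has density $f(Z)=\prod_{t\le n}(1+\tau Z_t)$ with respect to a uniform column. Put

$$u=\min\{n,\ \log p'+a^2+5\},\qquad H=\exp(a^2+3a\sqrt u).$$

Clip $f$ to $[1/H,H]$ and normalize it to a density $\tilde f$, which takes values in $[H^{-2},H^2]$. The total variation distance between $f$ and $\tilde f$ is at most

$$\eta=\mathbb P_\tau(f>H)+\mathbb P_0(f<1/H),$$

where the subscript is the mean of the column.

The function $\log f$ is a sum of $n$ independent terms, each with range at most $3\tau$. Its mean is at most $a^2$ under $\mathbb P_\tau$ and at least $-a^2$ under $\mathbb P_0$. Hoeffding's inequality gives $\eta\le2e^{-2u}$. If $u=n$, then $\eta=0$, because $|\log f|\le3n\tau$. In both cases

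$$e^{a^2}p'\eta\le2e^{-10}.\tag{9}$$

*The transcript.* Fix $j$. Let $\tilde P$ agree with $P^0$, except that column $j$ of each worker has density $\tilde f$. Given $W$, fixing $\Pi$ imposes a separate condition on each worker's data. The workers therefore remain independent given $U=(V,W,\Pi)$, and the likelihood ratio of $U$ factorizes:

$$\frac{d\tilde P_U}{dP^0_U}=\prod_lR_l,\qquad R_l=\mathbb E^0\big[\tilde f(Z_{lj})\mid U\big].$$

Changing one sign changes $\tilde f$ by at most $3\tau H^2$. By the bounded differences inequality, $\tilde f$ is sub-Gaussian under the uniform law, with variance proxy $9a^2H^4/4$. The Donsker–Varadhan formula then gives

$$(R_l-1)^2\le5a^2H^4\ \mathrm{KL}\big(P^0_{Z_{lj}\mid U}\,\big\|\,\text{uniform}\big).$$

Now use $\mathbb E^0R_l=1$, $R_l\ge H^{-2}$ and $R-1-\log R\le(R-1)^2/R$ to obtain

$$\mathrm{KL}(P^0_U\,\|\,\tilde P_U)=\sum_l\mathbb E^0[R_l-1-\log R_l]\le5a^2H^6I_j.$$

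Let $P'$ be defined like $\tilde P$, with $f$ in place of $\tilde f$. By Pinsker's inequality,

$$P'(E_j)\le P^0(E_j)+p'\eta+\sqrt{5a^2H^6I_j/2}.$$

The laws $P^j$ and $P'$ of the data differ only in the main node's column $j$. Cauchy–Schwarz gives $P^j(E_j)^2\le e^{a^2}P'(E_j)$. Averaging over $j$, with Jensen's inequality, (9) and $e^{a^2}\le H$, we get

$$\bar P^2\le\frac{e^{a^2}}{D}+2e^{-10}+H^4\sqrt{10a^2B/d}.\tag{10}$$

*Choice of $c_1$.* By (7),

$$a^2\le c_1\Lambda,\qquad a\sqrt k\le\sqrt{c_1}\,\Lambda,\qquad a^2B/d\le c_1e^{-\Lambda}.$$

Since $\log B\le\log d+B/d$, we have $\min\{n,\log p'\}\le k+B/d$. Thus $u\le6k+a^2+B/d$, and $\log H\le C\sqrt{c_1}(1+\Lambda)$. The last term of (10) is at most

$$\sqrt{10c_1}\,\exp\big(C\sqrt{c_1}(1+\Lambda)-\Lambda/2\big).$$

This tends to zero with $c_1$, uniformly in $\Lambda$. For large $d$ we have $\Lambda\le\log d$, so the first term is at most $2d^{c_1-\beta}$. Hence $\bar P^2\le1/400$ for small $c_1$ and large $d$. ∎

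## 5 Consequences

### 5.1 Error across budgets

The communication term in (2) has three regimes.

| Total bits | Order of $s\psi/n$ |
|---|---|
| $B\ge kd$ | $\dfrac{sd}{nB}$ |
| $de^{-k}\le B\le kd$ | $\dfrac{s}{nk}\log^2(1+kd/B)$ |
| $B\le de^{-k}$ | $\dfrac sn\log(d/B)$ |

In the middle regime, extra machines can reduce the error at a fixed total budget, because they make rarer and more informative flags available. Amiraz et al. [14] observed this effect for Gaussian means. Theorems 4 and 5 give its exact order for logistic regression.

For example, take $B=d$, $p=d$ and $n\ge s\log d$. The optimal squared error is of order $s(\log\log d)^2/(n\log d)$, while a single machine attains only $s\log d/n$.

### 5.2 Cost of the full-data rate

Suppose $p\ge\log^2(ed)$ and $s\log d=o(N)$. Let $B_0=pd/\log d$. Then $B_0\ge kd$, so $\psi(B_0)\asymp\log d/p$, and $B_0$ bits give the full-data rate.

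Conversely, for $0<\delta<1$, concavity of the logarithm gives

$$\frac{\psi(\delta B_0)}{\psi(B_0)}\ge\frac{\Lambda(\delta B_0)}{\Lambda(B_0)}\ge\log(1+\delta^{-1/2}).$$

So $o(B_0)$ bits do not suffice. The full-data rate costs $\Theta(d/\log d)$ bits per machine on average, over the whole run. The methods of Section 2.3 send $d$ real numbers per machine in each round.

## 6 Conclusion

We have determined the minimax error of distributed sparse logistic regression at every communication budget, and shown that proximal surrogate updates with screened gradients attain it. For the original proxCSL update, the analysis removes the polynomial dependence on $d$ and reaches the full-data rate once $n\gtrsim s\log(ed/s)$.

The tuning uses $s$, $K$ and $\beta$, and we have not optimized the dependence of the constants on $K$. The matching bounds require (6) and bounded features. We do not claim that the number of rounds is optimal.
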